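# Sharp Interaction Bounds for Moment-Guided Edge Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A moment-guided sampler scores each edge by the change that its deletion causes in the spectral moments of the random walk. Every edit disturbs these scores, which raises a basic question: *how much can one edit change the scores of all other edges?* Cai and Zafarani (2026) bound the interaction of two edges $e,h$ at moment order $k$ by $O(k^2/(nd_ed_h))$, where $d_e,d_h$ are their smaller endpoint degrees. We prove that the **total interaction** of an edge with all other edges is $O(\sqrt k/n)$ in every simple graph. Edges at distance at least $r$ contribute only $O(\sqrt k\,\mathrm e^{-2r^2/k}/n)$. We also determine the **sharp dependence on degrees**, both for this sum and for a single pair. For disjoint edges of a $d$-regular graph, the pairwise bound drops from order $k^2/(nd^2)$ to $\min\{1,k^2/d^4\}/n$. **Matching lower bounds** hold for every $k\ge4$. As a consequence, any $t$ edits leave a total error of $O(t\sqrt k/n)$ in the cached moment changes.

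## 1 Introduction

The $k$-th spectral moment of a graph is the mean probability that a random walk is back at its start after $k$ steps. Cai and Zafarani (2026) steer graphs toward prescribed moments by greedily applying edge edits. Recomputing all scores after each edit is expensive, so their lazy sampler reuses old scores. The resulting error is governed by the *interaction* $I_k(e,h)$, the amount by which deleting $e$ alters the moment change of $h$.

Their Theorem 4 bounds $|I_k(e,h)|$ by a quantity of order $k^2/(nd_ed_h)$. For disjoint edges it gives

$$
|I_k(e,h)|\le \frac{8k(k-1)}{n\,d_ed_h}. \tag{1}
$$

Two things are missing from this estimate. (1) *It does not give the right size of one interaction.* It grows without limit in $k$, and it loses a factor $d^2$ on $d$-regular graphs. (2) *It does not control the combined effect of an edit.* On a cubic graph of diameter at most $k/2$, summing it over $h$ gives order $k^2$. We show that the sum is $O(\sqrt k/n)$.

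**Present work.** We determine the worst-case order of both quantities. Let $\delta$ be the minimum positive degree, $\delta_e$ the minimum degree next to $e$, and $\eta_e=\min\{1,k/(d_e\delta_e)\}$. Up to absolute constants and the common factor $1/n$, the bounds compare as follows.

| Interaction of $e$ with | Cai and Zafarani | This paper |
|---|---|---|
| a disjoint edge $h$ | $k^2/(d_ed_h)$ | $\min\{\eta_e,\eta_h\}^2$ |
| an incident edge $h$, with $d_e\ge d_h$ | $k^2/(d_ed_h)$ | $\eta_e^2+\eta_e/d_e$ |
| all other edges | up to $k^2n$ | $\eta_e(1+\sqrt k/\delta)$ |
| all edges at distance at least $r$ | zero if $r>k/2$ | $\eta_e(1+\sqrt k/\delta)\,\mathrm e^{-2r^2/k}$ |

The difficulty in the sum is that a deletion need not be a small perturbation, since it can disconnect the graph. We treat $e$ as a source in a complex electrical network and charge each interaction to the energy dissipated near $h$. Our contributions are:

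- An **$O(\sqrt k/n)$ bound on the total interaction**, with degree dependence and a Gaussian tail (Theorem 5).
- **Pairwise bounds with explicit constants** that strengthen (1) (Theorem 2).
- **Matching lower bounds** (Theorem 6) and **guarantees for rescoring** (Section 5).

## 2 Preliminaries

**Moment changes and interactions.** Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and $m$ edges. Its transition matrix $P_G$ is the column-normalized adjacency matrix, with zero columns at isolated nodes. For $k\ge2$ and distinct edges $e,h$, set

$$
m_k(G)=\tfrac1n\operatorname{Tr}P_G^k,\qquad
\Delta_k^G(e)=m_k(G-e)-m_k(G),\qquad
I_k(e,h)=\Delta_k^{G-h}(e)-\Delta_k^G(e).
$$

The interaction is symmetric in $e,h$. Let $T_e$ be the endpoint set of $e$, and let $\operatorname{dist}(e,h)$ be the distance between $T_e$ and $T_h$ in $G$. We use Proposition 1 of Cai and Zafarani (2026), which says that $I_k(e,h)=0$ if $2\operatorname{dist}(e,h)>k$.

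**Degree parameters.** Put $d_e=\min_{x\in T_e}d_x$. Let $\delta_e$ be the least degree of a node adjacent to an endpoint of $e$. This includes the endpoints themselves, so $\delta\le\delta_e\le d_e$. The letters $c,C$ denote positive absolute constants, which we do not optimize.

**Continuous edge weights.** For $f=xy$, let $a_f=\mathbf e_x+\mathbf e_y$ and $b_f=\mathbf e_x-\mathbf e_y$. Given $\varepsilon>0$ and weights $\alpha_f,\beta_f\in[0,1]$, define $D$ and $A$ by

$$
D+A=\varepsilon I+\sum_f\alpha_fa_fa_f^\top,\qquad
D-A=\varepsilon I+\sum_f\beta_fb_fb_f^\top. \tag{2}
$$

Weights equal $1$ unless specified. We call them *ordinary* if $\alpha_f=\beta_f$ for every $f$. In that case $A$ is the weighted adjacency matrix and $D-\varepsilon I$ is the degree matrix.

Let $F=\operatorname{Tr}(D^{-1}A)^k$. For ordinary weights in $\{0,1\}$, $F$ tends to $nm_k$ of the corresponding subgraph as $\varepsilon\to0$, even if that subgraph has isolated nodes. All our estimates are uniform in $\varepsilon$, and we pass to this limit without further comment.

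The eigenvalues of $D^{-1}A$ lie in $[-1,1]$. The matrices $p_j=D^{-1}(AD^{-1})^j$ are symmetric, and $R=(\lambda D-A)^{-1}$ equals $\sum_{j\ge0}\lambda^{-j-1}p_j$ for $|\lambda|>1$. Differentiating along a path of weights gives

$$
\dot F=k\operatorname{Tr}(\dot Ap_{k-1}-\dot Dp_k)
=-\frac{k}{2\pi i}\oint\lambda^{k-1}\operatorname{Tr}\big[(\lambda\dot D-\dot A)R\big]\,d\lambda, \tag{3}
$$

where the contour winds once around $[-1,1]$.

## 3 Sharp Bounds on Edge Interactions

We first treat one pair of edges by expanding in walks (Section 3.1). We then treat all edges together through the resolvent (Section 3.2).

### 3.1 Pairwise Interaction

We begin with two elementary facts. The second follows from the interlacing theorem of Chen et al. (2004); we include a proof that covers our convention for isolated nodes.

**Lemma 1 (Kernel bound and interlacing).**

(a) *For ordinary weights and $j\ge1$, we have $0\le p_j(x,y)\le D_{xx}^{-1}\max_w(A_{xw}/D_{ww})$.*

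(b) *We always have $|I_k(e,h)|\le4/n$.*

*Proof.* (a) Write

$$
p_j(x,y)=\frac1{D_{xx}}\sum_w\frac{A_{xw}}{D_{ww}}\,(Dp_{j-1})(w,y).
$$

The matrix $Dp_{j-1}$ is nonnegative, with column sums at most one.

(b) Raising $\alpha_e$ from $0$ to $1$ does not decrease the quotient $\psi^\top A\psi/\psi^\top D\psi$, and leaves it unchanged on $a_e^\perp$. By Courant–Fischer, the eigenvalues move up across intervals with disjoint interiors. Call their union $U$. Raising $\beta_e$ afterwards moves the eigenvalues down in the same way, across a set $U'$. The change in $F$ is $\int_{-1}^1(1_U-1_{U'})k\lambda^{k-1}d\lambda$, which has absolute value at most $2$. Hence $|\Delta_k(e)|\le2/n$ in both $G$ and $G-h$. ∎

Write $[x]=\max\{1,x(x-1)\}$ and $\bar\delta_e=\max\{1,\delta_e-2\}$.

**Theorem 2 (Pairwise interaction).** *If $e,h$ are disjoint, then*

$$
\boxed{\,|I_k(e,h)|\le\frac{4k(k-1)}{n\,[d_e]\,[\delta_e]}\,} \tag{4}
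$$

*If they share an endpoint and $d_e\ge3$, then*

$$
|I_k(e,h)|\le\frac{4k}{n\,d_e(d_e-2)}\left(\frac1{\bar\delta_e}+\frac{k-1}{\bar\delta_e^2}\right).
$$

*Consequently, $n|I_k(e,h)|\le C\eta_e^2$ for disjoint edges, and $n|I_k(e,h)|\le C(\eta_e^2+\eta_e/d_e)$ for all pairs.*

*Proof.* Give $e,h$ ordinary weights $s,t$, so that $nI_k(e,h)=\int_0^1\int_0^1F_{st}\,ds\,dt$. Let $X_j$ be the $T_e\times T_h$ block of $p_j$, with $X_{-1}=0$. Let $X$ be the same block of $R$, and put $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Differentiating (3) shows that $F_{st}/k$ is the coefficient of $\lambda^{-k}$ in $\operatorname{Tr}[(\lambda I-J)X(\lambda I-J)X^\top]$. In terms of the Frobenius inner product,

$$
F_{st}=k\sum_{j=0}^k\big\langle X_j-JX_{j-1},\;X_{k-j}-X_{k-j-1}J\big\rangle. \tag{5}
$$

Let $\rho$ be an upper bound for the entries of all $X_j$ with $j\ge1$.

*Disjoint edges.* Here $X_0=0$, so the terms $j=0$ and $j=k$ vanish. In the other terms, both matrices have entries in $[-\rho,\rho]$. Thus $|F_{st}|\le4k(k-1)\rho^2$.

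If $d_e=1$, then (4) follows from Lemma 1(b). Otherwise let $x\in T_e$, so that $D_{xx}\ge d_e-1+s$. The ratio $A_{xw}/D_{ww}$ is at most $1$. It is also at most $1/(\delta_e-1+t)$; for $w\in T_e$ this uses $s/(d_w-1+s)\le1/d_w$. Apply Lemma 1(a) and integrate, using $\int_0^1(d-1+s)^{-2}ds=1/[d]$ for $d\ge2$. This proves (4).

*A shared endpoint $u$.* The only nonzero entry of $X_0$ is $1/D_{uu}$, and $\langle JX_0,X_0J\rangle=0$. The part of (5) not involving $X_0$ is bounded as before. The rest consists of four inner products, each of absolute value at most $\rho/D_{uu}$. Hence

$$
|F_{st}|\le4k(k-1)\rho^2+4k\rho/D_{uu}.
$$

Both endpoints of $e$ have $D_{xx}\ge d_e-2+s+t$, so we may take $\rho=1/((d_e-2+s+t)\bar\delta_e)$. The second bound now follows from

$$
\int_0^1\!\!\int_0^1\frac{ds\,dt}{(d_e-2+s+t)^2}=\log\frac{(d_e-1)^2}{d_e(d_e-2)}\le\frac1{d_e(d_e-2)}.
$$

The last assertion follows from these two bounds when $\eta_e<1/2$, which forces $d_e\ge3$. Otherwise it follows from Lemma 1(b). ∎

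Label the edges so that $d_e\ge d_h$. Since $[d_e]\ge d_e^2/2$, the bound (4) is never weaker than (1). Its constant cannot be lowered, because (5) gives equality on complete graphs when $k=2$.

### 3.2 Total Interaction

**A complex network.** Assume that $G$ is connected. Fix an edge $e$ and an integer $0\le r\le k/2$. Put $H=G-e$ and

$$
\sigma=\frac{2r}k+\frac1{\sqrt k}<2,\qquad
\gamma=\frac1{\sigma^2\delta_e},\qquad
\ell=\Big\lceil\frac1{\sigma\delta}\Big\rceil.
$$

In (3), we use the ellipse $\lambda=\cosh\omega$, where $\omega=\sigma+i\tau$ and $|\tau|\le\pi$. Set

$$
z=\tanh\frac\omega2=\frac{\sinh\sigma+i\sin\tau}{\cosh\sigma+\cos\tau},\qquad
\kappa=\frac{|z|}{\operatorname{Re}z}=\frac{|\sinh\omega|}{\sinh\sigma}.
$$

Define the network matrix and its *energy* by

$$
M=\frac{\lambda D-A}{\sinh\omega}=\frac z2(D+A)+\frac1{2z}(D-A),\qquad
\mathcal E(\psi)=\psi^*\Big[\frac{|z|}2(D+A)+\frac1{2|z|}(D-A)\Big]\psi.
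$$

By (2) and Cauchy–Schwarz,

$$
\operatorname{Re}\psi^*M\psi=\mathcal E(\psi)/\kappa,\qquad
|\psi^*M\chi|^2\le\mathcal E(\psi)\,\mathcal E(\chi). \tag{6}
$$

For an edge $h$, let $M_h,\mathcal E_h$ keep only the terms of (2) that belong to $h$. For a subgraph $S$ of $H$, let $M_S,\mathcal E_S$ keep the terms of its edges and the $\varepsilon$-terms of its nodes. Every such partial sum satisfies (6).

**Inserting an edge in two stages.** Starting from $H$, first raise $\alpha_e$ from $0$ to $1$, and then raise $\beta_e$. In each stage,

$$
M(s)=M(0)+s\theta gg^\top,\qquad 0\le s\le1.
$$

Here $(\theta,g)$ is $(z/|z|,\sqrt{|z|/2}\,a_e)$ in the first stage and $(|z|/z,\,b_e/\sqrt{2|z|})$ in the second. Let $V_j$ be the set of nodes at distance at least $j$ from $T_e$. For $M=M(s)$, define

$$
\phi=M^{-1}g,\qquad
\mathcal T_j=\mathcal E_{H[V_j]}(\phi),\qquad
\Xi_h=g^\top\big[(M-M_h)^{-1}-M^{-1}\big]g.
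$$

Applying (3) with and without $h$ and subtracting gives

$$
n|I_k(e,h)|\le\sum_{\text{stages}}\frac k{2\pi}\int_{-\pi}^{\pi}|\lambda|^{k-1}|\sinh\omega|\int_0^1|\Xi_h|\,ds\,d\tau. \tag{7}
$$

The next lemma bounds the energy that reaches distance $r$. The one after it shows that this energy pays for almost all interactions. Both are proved in Appendix A.

**Lemma 3 (Energy far from the edit).** *If $r\ge1$ or $\gamma\ge1/4$, then in either stage and for every $\tau$,*

$$
\int_0^1\mathcal T_r\,ds\le C\kappa^6\min\{1,\gamma/d_e\}\,\mathrm e^{-2\sigma r}.
$$

**Lemma 4 (Charging interactions to energy).** *There is a set $\mathcal X\subseteq E(H)$, depending only on $G,e,\ell$, with at most $68\ell$ edges, all within distance $12\ell$ of $e$, such that in either stage and for all $s,\tau$,*

$$
\sum_{\substack{h\in E(H)\setminus\mathcal X\\ \operatorname{dist}(e,h)\ge r}}|\Xi_h|\le C\kappa^2\ell\,\mathcal T_r.
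$$

**Theorem 5 (Total interaction).** *For every simple graph, every edge $e$, and all integers $k\ge2$ and $r\ge0$,*

$$
\boxed{\;\sum_{\substack{h\ne e\\ \operatorname{dist}(e,h)\ge r}}|I_k(e,h)|
\le\frac Cn\,\min\Big\{1,\frac k{d_e\delta_e}\Big\}\Big(1+\frac{\sqrt k}{\delta}\Big)\,\mathrm e^{-2r^2/k}\;} \tag{8}
$$

*In particular, $\sum_{h\ne e}|I_k(e,h)|\le C\sqrt k/n$.*

*Proof.* Traces add over components, so we may assume that $G$ is connected. By locality, we may assume $r\le k/2$. Suppose first that $r\ge1$ or $\gamma\ge1/4$.

*Edges outside $\mathcal X$.* We have $|\lambda|^2=\cosh^2\sigma-\sin^2\tau$ and $k^{-1/2}\le\sigma<2$. Therefore

$$
|\lambda|^{k-1}\le\mathrm e^{k\sigma^2/2-ck\sin^2\tau},\qquad
|\sinh\omega|\le2\sigma\kappa,\qquad
\kappa^2\le1+k\sin^2\tau.
$$

In particular, $\int_{-\pi}^\pi\kappa^9\mathrm e^{-ck\sin^2\tau}d\tau\le C/\sqrt k$. By (7) and Lemmas 3 and 4, these edges contribute at most

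$$
\frac Cn\,\ell\sigma\sqrt k\,\min\{1,\gamma/d_e\}\,\mathrm e^{k\sigma^2/2-2\sigma r}.
$$

The exponent equals $1/2-2r^2/k$. For the prefactor, put $x=k/(d_e\delta_e)$ and $y=\sigma\sqrt k\ge1$. Then

$$
\ell\sigma\sqrt k\,\min\{1,\gamma/d_e\}
\le\Big(\frac{\sqrt k}\delta+y\Big)\min\Big\{1,\frac x{y^2}\Big\}
\le\frac{\sqrt k}\delta\,\eta_e+\min\{x,\sqrt x\}.
$$

Since $\sqrt x\le\sqrt k/\delta$, this is at most $2\eta_e(1+\sqrt k/\delta)$.

*Edges in $\mathcal X$.* By Theorem 2, they contribute at most $C\ell\eta_e/n$, and $\ell\le1+\sqrt k/\delta$. If $r\ge1$ and one of them occurs in the sum, then $r\le12\ell\le12+6k/r$. Hence $r^2\le12k$, and the exponential in (8) is bounded below by a constant.

*The remaining case.* Now $r=0$ and $\delta_e>4k$. The case $r=1$ covers the edges disjoint from $e$, so we only need to sum (5) over edges $h$ incident to $e$.

Let $\bar p_j$ be the kernel with all weights equal to $1$. Reweighting $e$ and $h$ multiplies each diagonal entry of $D$ by at least $1-2/\delta_e$. Thus $p_j\le3\bar p_j$ entrywise for $j\le k$. By Lemma 1(a), the entries of $X_j$ are then at most $3/(d_e\delta_e)$ for $1\le j\le k$.

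Next, add up the entries of the $T_e\times T_h$ block of $\bar p_j$ over all incident $h$. For $j=0$ the result is at most $2$. For $j\ge1$ it is at most

$$
\sum_{x,x'\in T_e}\Big(d_x\bar p_j(x,x')+\sum_{w\sim x}\bar p_j(w,x')\Big)\le\frac8{\delta_e},
$$

by Lemma 1(a) and $\sum_wd_w\bar p_j(w,x')\le1$.

Expanding (5) gives $O(k)$ products of two blocks. Only $O(1)$ of them involve $X_0$, and the product involving $X_0$ twice vanishes. In each product, bound a block of positive index entrywise and sum the other block over $h$. The incident edges therefore contribute at most

$$
\frac{Ck}{n\,d_e\delta_e}\Big(1+\frac k{\delta_e}\Big)\le\frac{C\eta_e}n.\qquad∎
$$

## 4 The Interaction Bounds Are Optimal

Section 3 gives upper bounds for all graphs whose degrees are at least given thresholds. We now show that these bounds are attained, up to constants, for every choice of thresholds.

**Theorem 6 (Matching lower bounds).** *Let $k\ge4$ and $1\le\delta\le d$ be integers, and put $\eta=\min\{1,k/(d\delta)\}$. Each of the following holds in some graph of minimum degree at least $\delta$, for some edge $e$ with $d_e\ge d$:*

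1. *$n|I_k(e,h)|\ge c\eta^2$ for some $h$ disjoint from $e$.*
2. *$n|I_k(e,h)|\ge c(\eta^2+\eta/d)$ for some $h$ incident to $e$.*
3. *$n\sum_{h\ne e}|I_k(e,h)|\ge c\eta(1+\sqrt k/\delta)$.*

The constructions are in Appendix B. Cycles show that the tail in (8) is also sharp, including the constant $2$ in the exponent.

**Proposition 7 (Sharpness of the tail).** *Let $k$ be even and $1\le r\le\min\{k/2,k^{3/4}\}$. On a cycle with $n\ge2k+2$ nodes,*

$$
\sum_{\operatorname{dist}(e,h)\ge r}|I_k(e,h)|\ge\frac{c\sqrt k}n\,\mathrm e^{-2r^2/k}.
$$

*Proof.* Let $S_k$ be a sum of $k$ independent uniform signs. The cycle has $\operatorname{Tr}P^k=n\Pr[S_k=0]$. A path with $j\ge1$ edges has eigenvalues $\cos(\pi a/j)$ for $0\le a\le j$, so its trace is $1+j\Pr[2j\mid S_k]$. For $\operatorname{dist}(e,h)=j\in[1,k/2]$, it follows that

$$
nI_k(e,h)=j\Pr[2j\mid S_k,\ S_k\ne0]\ge2j\Pr[S_k=2j].
$$

There are two edges at each such distance. Hence $n$ times the sum is at least

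$$
2\,\mathbb E[S_k;\,S_k\ge2r]=(k+2r)\,2^{-k}\binom k{k/2+r}.
$$

By Stirling's formula, this is at least $c\sqrt k\exp(-2r^2/k-Cr^4/k^3)$. ∎

## 5 Guarantees for Candidate Rescoring

**Lazy rescoring.** Theorem 5 controls the error of cached moment changes under any rule for refreshing them.

**Corollary 8 (Total cache error).** *Let $G_0,\dots,G_t$ arise by single-edge additions and deletions. Suppose each edge $h$ of $G_t$ stores $\widehat\Delta(h)=\Delta_k^{G_i}(h)$, for some $i$ such that $h$ is present in all of $G_i,\dots,G_t$. Then*

$$
\sum_{h\in E(G_t)}\big|\widehat\Delta(h)-\Delta_k^{G_t}(h)\big|\le\frac{Ct\sqrt k}n.
$$

*Proof.* Editing $e$ changes the moment change of any other edge $h$ by $\pm I_k(e,h)$, evaluated in whichever of the two graphs contains $e$. Apply Theorem 5 and sum over the $t$ edits. ∎

Thus at most $Ct\sqrt k/\nu$ cached values are wrong by more than $\nu/n$, whatever the size and degrees of the graph.

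**Exact rescoring.** The low-rank method of Cai and Zafarani costs $O(m)$ per candidate at fixed order, and hence $O(m^2)$ for a full rescoring in the worst case. A standard dynamic-inverse technique (Sankowski, 2005; van den Brand et al., 2019) removes a factor $m$.

**Proposition 9.** *After $O(Kn(m+n))$ operations of preprocessing, the values $\Delta_k(h)$ for all $h\in E$ and $2\le k\le K$ can be recomputed exactly in $O((m+n)K\log K)$ arithmetic operations per edit.*

*Proof.* Work with power series modulo $\zeta^{K+1}$, where products, inverses and logarithms cost $O(K\log K)$. Store the entries of $N=(I-\zeta P)^{-1}$ on the diagonal and on edges. They are initialized by $K$ sparse matrix products.

An edit of $uv$ replaces $P$ by $P+U\Pi^\top$, where $\Pi=[\mathbf e_u,\mathbf e_v]$. Sparse propagation gives $NU$ and $\Pi^\top N$ in $O(K(m+n))$ operations; the latter contains the entries needed for a new edge. The identity

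$$
N'=N+\zeta NU(I-\zeta\Pi^\top NU)^{-1}\Pi^\top N
$$

then updates each stored entry with $O(1)$ series operations.

For a candidate deletion $h=uv$, the column of $U$ at $u$ is $(P\mathbf e_u-\mathbf e_v)/(d_u-1)$, or $-\mathbf e_v$ if $d_u=1$. Since $\zeta NP=N-I$, the stored entries determine $\zeta\Pi^\top NU$. The moment changes are read off from

$$
\sum_k n\Delta_k(h)\,\zeta^k/k=-\log\det(I-\zeta\Pi^\top NU).\qquad∎
$$

## 6 Related Work

**Spectral moments under edge edits.** The closest work is Cai and Zafarani (2026), from which we take the definition of $I_k$, its locality, and the idea of integrating a mixed derivative. They interpolate transition matrices. We interpolate edge weights, which keeps the kernels symmetric. Preciado et al. (2011) steer Laplacian moments by local edits. Interlacing (Chen et al., 2004) bounds each interaction by $O(1/n)$, but gives only $O(m/n)$ for their sum.

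**Locality of perturbations.** Pozza and Tudisco (2017) and Schweitzer (2023) prove entrywise decay bounds for the sensitivity of matrix functions of networks. Schild et al. (2017) bound aggregate interactions between edges in the transfer impedance matrix. Theorem 5 concerns second differences of a trace under full deletions, including deletions that disconnect the graph.

**Random-walk estimates.** Several of our tools are classical. The energy decay in Appendix A.1 is an estimate of Combes–Thomas type (Combes and Thomas, 1973), and the resulting tail parallels the bound of Carne (1985) and Varopoulos (1985). Counting neighborhoods along a shortest path is the usual way to bound diameter by minimum degree (Erdős et al., 1989). Lyons and Oveis Gharan (2012) use related path estimates for return probabilities, and Wei (2021) treats the negative end of the spectrum. The main new step is Lemma 4.

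## 7 Conclusion

One edge edit changes the $k$-th moment scores of all other edges by $O(\sqrt k/n)$ in total, with a Gaussian tail at distance scale $\sqrt k$. We determined the worst-case dependence of this sum, and of each pairwise term, on the moment order and the degree thresholds. The best absolute constant in the total bound remains open.

## Appendix A: Energy Estimates

**Setting and notation.** We keep the notation of Section 3.2 and put $\mu=\min\{|z|,1/|z|\}$. Since $|z|^2=(\cosh\sigma-\cos\tau)/(\cosh\sigma+\cos\tau)$, we have $\mu\ge\tanh(\sigma/2)\ge\sigma/3$. An edge $f=xy$ of weight one has energy

$$
\mathcal E_f(\psi)=\frac{|z|}2|\psi_x+\psi_y|^2+\frac1{2|z|}|\psi_x-\psi_y|^2.
$$

Consequently,

$$
\mu(|\psi_x|^2+|\psi_y|^2)\le\mathcal E_f(\psi)\le\mu^{-1}(|\psi_x|^2+|\psi_y|^2),\qquad
(|\psi_x|-|\psi_y|)^2\le2\mu\,\mathcal E_f(\psi). \tag{9}
$$

### A.1 Proof of Lemma 3

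**Reduction to $s=0$.** Let $\phi^0$ be the potential at $s=0$. Let $W$ be its full energy at $s=0$, and put $\xi=g^\top\phi^0$. By (6), $\operatorname{Re}\xi=W/\kappa$. The Sherman–Morrison formula gives $\phi=\phi^0/(1+s\theta\xi)$, and

$$
|1+s\theta\xi|=|\bar\theta+s\xi|\ge(1+sW)/\kappa.
$$

Therefore

$$
\int_0^1\mathcal T_r\,ds\le\kappa^2\,\frac{\mathcal T_r|_{s=0}}{1+W}. \tag{10}
$$

For the rest of this proof, $s=0$. Note that $\mathcal T_1\le\mathcal T_0\le W$.

**Decay with distance.** We claim that $\mathcal T_j\le\mathrm e^{-2\sigma}\mathcal T_{j-1}$ for $j\ge1$.

On an edge $f=xy$ of $H$, write $\phi_x=a+b\,\mathrm e^{-\omega}$ and $\phi_y=a\,\mathrm e^{-\omega}+b$. Then

$$
(M_f\phi)_y=\frac{\lambda\phi_y-\phi_x}{\sinh\omega}=b-a\,\mathrm e^{-\omega},\qquad
\operatorname{Re}\bar\phi_y(M_f\phi)_y=|b|^2-\mathrm e^{-2\sigma}|a|^2.
$$

Adding the corresponding identity at $x$ gives $\mathcal E_f(\phi)/\kappa=(1-\mathrm e^{-2\sigma})(|a|^2+|b|^2)$. Hence

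$$
-\kappa\operatorname{Re}\bar\phi_y(M_f\phi)_y\le\frac{\mathcal E_f(\phi)}{\mathrm e^{2\sigma}-1}.
$$

The vector $M\phi=g$ vanishes on $V_j$. Pairing it with $\phi1_{V_j}$ and taking real parts yields

$$
\mathcal T_j=-\kappa\sum_{\substack{f=xy\\x\notin V_j,\ y\in V_j}}\operatorname{Re}\bar\phi_y(M_f\phi)_y
\le\frac{\mathcal T_{j-1}-\mathcal T_j}{\mathrm e^{2\sigma}-1}.
$$

This proves the claim. Since $\sigma<2$, it gives $\mathcal T_r\le C\mathrm e^{-2\sigma r}\mathcal T_1$ for $r\ge1$.

**Energy near the source.** If $d_e=1$, then $\gamma/d_e\ge1/4$, and the lemma follows from (10) and the claim. Assume now that $d_e\ge2$.

Each $x\in T_e$ has $d_x-1\ge d_x/2$ neighbors $w$ in $H$, and each of them has degree at least $\delta_e$ in $H$. Sum the inequality $|\phi_x|^2\le2(|\phi_x|-|\phi_w|)^2+2|\phi_w|^2$ over these neighbors. By (9),

$$
d_x|\phi_x|^2\le2\Big(4\mu+\frac2{\mu\delta_e}\Big)W\le C\mu(1+\gamma)W. \tag{11}
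$$

Also $W^2/\kappa^2\le|\xi|^2\le\mu^{-1}\sum_{x\in T_e}|\phi_x|^2$. Thus

$$
W\le C\kappa^2(1+\gamma)/d_e. \tag{12}
$$

Together with (10) and the claim, this proves the lemma when $\gamma\ge1/4$.

Finally, let $\gamma<1/4$ and $r\ge1$, and put $\psi=\phi1_{V_1}$. From $\psi^*M\phi=0$ we get

$$
\psi^*M\psi=\frac1{\sinh\omega}\sum_{x\in T_e}\phi_x\sum_{w\sim_Hx}\bar\psi_w.
$$

Here $|\sinh\omega|\ge\sigma$, and $\sum_{w\sim_Hx}|\psi_w|\le\sqrt{d_x\mathcal E(\psi)/(\mu\delta_e)}$ by (9). Using (6), (11) and (12), we obtain

$$
\mathcal T_1\le\mathcal E(\psi)\le\frac{2\kappa^2\gamma}\mu\sum_{x\in T_e}d_x|\phi_x|^2\le C\kappa^4\gamma/d_e.
$$

The lemma again follows from (10) and the claim. ∎

### A.2 Proof of Lemma 4

**Reduction to a test inequality.** Put $\chi=(M-M_h)^{-1}M_h\phi$. Then $(M-M_h)^{-1}g=\phi+\chi$, so

$$
\Xi_h=\phi^\top M_h\phi+\chi^\top(M-M_h)\chi.
$$

Suppose that a number $\Lambda_h$ satisfies

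$$
|\psi^*M_h\phi|^2\le\Lambda_h\,\mathcal E_{H-h}(\psi)\quad\text{for all }\psi. \tag{13}
$$

Taking $\psi=\chi$ and using (6) gives $(\mathcal E-\mathcal E_h)(\chi)\le\kappa^2\Lambda_h$. Hence

$$
|\Xi_h|\le\mathcal E_h(\phi)+\kappa^2\Lambda_h.
$$

The terms $\mathcal E_h(\phi)$ with $\operatorname{dist}(e,h)\ge r$ sum to at most $\mathcal T_r$. It therefore suffices to find, for those of these edges outside $\mathcal X$, values $\Lambda_h$ that sum to at most $C\ell\,\mathcal T_r$.

**Shortest paths.** In $H$ and $H-h$, closed neighborhoods have at least $\delta/2$ nodes, and non-isolated nodes have degree at least $\delta/3$. Any node lies in the closed neighborhoods of at most three nodes of a shortest path. Thus:

> $(\ast)$ The closed neighborhoods along a shortest path with $p$ nodes cover at least $p\delta/6$ nodes.

The graph $H$ has at most two components, and each meets $T_e$. We treat the edges $h=xy$ of each component $Q$ separately.

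**Case 1: $Q$ has at most $2\ell\delta$ nodes.** By $(\ast)$, shortest paths in $Q$ and $Q-h$ have at most $12\ell$ nodes. In particular, all of $Q$ is within distance $12\ell$ of $e$. Put $h$ in $\mathcal X$ if $Q-h$ has no odd walk from $x$ to $y$. Such edges are of two kinds.

- *Bridges.* Removing all $p$ bridges of $Q$ leaves $p+1$ pieces, at least half of which meet at most three bridges. Each of those pieces has at least $\max\{1,\delta-3\}\ge\delta/4$ nodes. Hence $p\le16\ell$.
- *Edges for which $Q-h$ is connected and bipartite, with $x,y$ on the same side.* Each such edge lies on every odd cycle of $Q$. Any one of them, together with a shortest path between its ends in $Q-h$, forms an odd cycle of length at most $12\ell$. So there are at most $12\ell$ of them.

For $h\notin\mathcal X$, take a shortest odd walk $x=x_0,\dots,x_L=y$ in $Q-h$. It lifts to a shortest path in the bipartite double cover, which has the same degrees and at most $4\ell\delta$ nodes. By the argument for $(\ast)$, $L\le24\ell$. The walk uses each edge at most twice, and

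$$
\psi_x-\psi_y=\sum_{j<L}(\psi_{x_j}-\psi_{x_{j+1}}),\qquad
\psi_x+\psi_y=\sum_{j<L}(-1)^j(\psi_{x_j}+\psi_{x_{j+1}}).
$$

Cauchy–Schwarz gives $\mathcal E_h(\psi)\le48\ell\,\mathcal E_{H-h}(\psi)$. By (6), inequality (13) holds with $\Lambda_h=48\ell\,\mathcal E_h(\phi)$.

**Case 2: $Q$ has more than $2\ell\delta$ nodes.** Call a component of $Q-h$ *small* if it has at most $\ell\delta$ nodes. There is at most one. If it exists, then $h$ is a bridge, and we denote the small component by $S_h$.

*Each node $w$ lies in at most $6\ell$ of the sets $S_h$.* Two sides of distinct bridges are disjoint, are nested, or together cover $Q$. Two small sides cannot cover $Q$, so those containing $w$ form a chain. All their bridges lie on a shortest path from $w$ to the complement of the largest one. By $(\ast)$, this path has at most $6\ell$ edges.

Put $h$ in $\mathcal X$ if $S_h$ meets $T_e$. This adds at most $12\ell$ edges in total, all within distance $6\ell$ of $e$. Together with Case 1, we get $|\mathcal X|\le2\cdot28\ell+12\ell=68\ell$.

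For $h\notin\mathcal X$, write $\psi^*M_h\phi=\bar\psi_x\iota_x+\bar\psi_y\iota_y$, where $\iota=M_h\phi$. We bound the term at $x$; the term at $y$ is handled in the same way.

*Suppose the component of $x$ in $H-h$ is not small.* Its ball of radius $6\ell$ around $x$ has at least $\ell\delta$ nodes. Indeed, either the ball is the whole component, or $(\ast)$ applies to a shortest path from $x$ with $6\ell$ nodes. The degrees in this ball sum to at least $\ell\delta^2/3$. By (9), the ball contains a node $w$ with $|\psi_w|^2\le3\mathcal E_{H-h}(\psi)/(\mu\ell\delta^2)$. Applying (9) along a shortest path from $x$ to $w$ gives

$$
|\psi_x|^2\le\Big(24\ell\mu+\frac6{\mu\ell\delta^2}\Big)\mathcal E_{H-h}(\psi)\le78\,\ell\mu\,\mathcal E_{H-h}(\psi),
$$

where we used $\mu\ell\delta\ge1/3$. Also $|\iota_x|^2\le\mu^{-1}\mathcal E_h(\phi)$, by (6) and (9). Hence

$$
|\psi_x\iota_x|^2\le78\,\ell\,\mathcal E_h(\phi)\,\mathcal E_{H-h}(\psi).
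$$

*Suppose $x\in S_h$.* The set $S_h$ avoids $T_e$ and is joined to the rest of $G$ only by $h$. Pairing $M\phi=g$ with $\psi1_{S_h}$ gives $\bar\psi_x\iota_x=-\psi^*M_{S_h}\phi$. Hence

$$
|\psi_x\iota_x|^2\le\mathcal E_{S_h}(\phi)\,\mathcal E_{H-h}(\psi).
$$

Thus (13) holds with $\Lambda_h=312\,\ell\,\mathcal E_h(\phi)+2\mathcal E_{S_h}(\phi)$, where the last term is omitted if $S_h$ does not exist.

If $\operatorname{dist}(e,h)\ge r$, then $S_h\subseteq V_r$, because every path from $T_e$ to $S_h$ uses $h$. Each node, and hence each edge, lies in at most $6\ell$ of the sets $S_h$. The terms $\mathcal E_{S_h}(\phi)$ therefore sum to at most $6\ell\,\mathcal T_r$. In both cases the values $\Lambda_h$ sum to at most $C\ell\,\mathcal T_r$, as required. ∎

## Appendix B: Proof of Theorem 6

All degrees below are positive, so we take $\varepsilon=0$ and write $P=AD^{-1}$. The *volume* of a node set is the sum of its degrees.

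### B.1 A Core Graph

Let $B$ be a large absolute integer, fixed below, and put $q=\delta+1$. Replace $d$ by the least multiple of $q$ that is at least $\max\{d,Bq,2k/\delta\}$. For the new value of $d$ we have $c\eta\le k/(d\delta)\le1/2$. If $\eta<1$, then $d$ has grown by at most a constant factor. If $\eta=1$, the term $\eta/d$ in part 2 is dominated by $\eta^2$. It thus suffices to prove the theorem for the new $d$, with $k/(dq)$ in place of $\eta$.

The *core* consists of a set $X$ of $d$ nodes, partitioned into cliques $K_q$, and a set $Y$ of $q$ nodes, each joined to all of $X$. Its volume is at most $3dq$.

Let $\Gamma$ contain the core and have minimum degree at least $\delta$. Choose $u,x\in Y$, possibly equal. Add a new clique $K_Z$, and edges $e=uv$ and $h=xy$ to distinct nodes $v,y$ of this clique. Give them ordinary weights $s,t$. We take $Z$ arbitrarily large, so that the rows of every $p_j$ at $v$ and $y$ have entries $O(1/Z)$.

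**Lemma 10 (Kernel lower bound).** *Suppose the component of $\Gamma$ containing the core has volume at most $7dq$, and $u,x$ have degree at most $2d$ in $\Gamma$. Then $p_j(u,x)\ge c_0/(dq)$ for $2\le j\le k$, where $c_0>0$ is absolute and independent of $B$.*

*Proof.* Let $U$ be the union of those cliques of $X$ that have volume at most $14q^2$. Then $|U|\ge d/2$. Let $\varpi$ be the uniform distribution on $U$. Entrywise, $P\mathbf e_u\ge\varpi/6$ and $P\mathbf e_x\ge\varpi/6$.

For $w\in U$, Cauchy–Schwarz shows that the inverse degrees of the other nodes in its clique sum to at least $(q-1)^2/(14q^2)\ge1/56$. So $P\varpi\ge\varpi/56$. Choose an integer $a\ge0$ with $2a\in\{j-2,j-3\}$. Then

$$
p_j(u,x)=(P\mathbf e_u)^\top p_{j-2}(P\mathbf e_x)
\ge\frac{\varpi^\top p_{2a}\varpi}{36\cdot56}
=\frac1{2016}\sum_w\frac{(P^a\varpi)_w^2}{D_{ww}}.
$$

A walk started from $\varpi$ enters $K_Z$ at step $l+1$ with probability at most $(p_l\varpi)_u+(p_l\varpi)_x$. This is zero for $l=0$, and at most $2/(d\delta)$ otherwise by Lemma 1(a). After $a\le k/2$ steps, at least half the mass is therefore still in the component. By Cauchy–Schwarz, the last sum is at least $1/(4(7dq+2))$. ∎

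We now fix $B\ge32/c_0$.

### B.2 Pairwise Lower Bounds

Take $\Gamma$ to be the core. Every entry of $X_j$ other than $p_j(u,x)$ is $O(1/Z)$, so (5) becomes

$$
F_{st}=k\sum_{j=0}^kp_j(u,x)\,p_{k-j}(u,x)+O(k^2/Z).
$$

All summands are nonnegative. By Lemma 10, those with $2\le j\le k-2$ contribute at least $c_0^2k(k-3)/(dq)^2$. Taking $u\ne x$ proves part 1. If $u=x$, the term $j=0$ adds at least $c_0k/((d+2)dq)$, which proves part 2.

### B.3 Total Lower Bound

Omit the edge $xy$. By (3),

$$
n\Delta_k(e)=k\int_0^1p_k(u,u)\,ds+O(k/Z).
$$

We give two sequences of deletions. Each starts with $p_k(u,u)\le16/(Bdq)$ for all $s$, and ends at a graph to which Lemma 10 applies. Along either sequence, $n\Delta_k(e)$ therefore grows by at least $c_0k/(3dq)$. Every graph in the sequence has minimum degree at least $\delta$ and $d_e\ge d$. Let $\Lambda$ be the largest value of $n\sum_{h\ne e}|I_k(e,h)|$ along the sequence.

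**Thinning a dense attachment.** Add $B$ copies of $K_q$ to the core, and join all their nodes to all of $X$. By Lemma 1(a), $p_k(u,u)\le1/(Bdq)$.

Among the $Bdq$ joining edges, repeatedly delete one that minimizes $|I_k(e,h)|$, until $dq$ remain. The final volume is at most $3dq+2dq+Bq^2\le6dq$. Each step changes $n\Delta_k(e)$ by at most $\Lambda/(dq)$. Hence

$$
B\Lambda\ge\frac{c_0k}{3dq}.
$$

This proves part 3 when $\sqrt k<Bq$.

**Cutting long chains.** Suppose now that $\sqrt k\ge Bq$, and set

$$
L_0=\Big\lfloor\frac{\sqrt k}{Bq}\Big\rfloor,\qquad L=BL_0,\qquad
N_0=\Big\lceil\frac d{Lq}\Big\rceil,\qquad N=BN_0.
$$

Since $Lq\le\sqrt k\le d$, we have $d\le N_0Lq\le2d$ and $N\le d$. Starting from the core, attach $N$ paths of length $L$ at $u$, and place each new path node in its own copy of $K_q$. We call such a path with its cliques a *chain*. Excluding $u$, a chain has volume at least $Lq^2/2$, and its nodes are within distance $2L$ of $u$.

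For a real vector $\psi$, compare $|\psi_u|$ with the smallest value of $|\psi|$ in each chain, using Cauchy–Schwarz along a path. Summing over the chains gives, for either sign,

$$
N\psi_u^2\le4L\,\psi^\top(D\mp A)\psi+\frac4{Lq^2}\,\psi^\top D\psi. \tag{14}
$$

Let $f_j$ be a $D$-orthonormal basis with $Af_j=\lambda_jDf_j$, and take

$$
\psi^\pm=\sum_{\pm\lambda_j>0}|\lambda_j|^kf_j(u)\,f_j.
$$

Then $(\psi^\pm)^\top D\psi^\pm\le\psi_u^\pm$. Since $(1-x)x^k\le1/k$ on $[0,1]$, also $(\psi^\pm)^\top(D\mp A)\psi^\pm\le\psi_u^\pm/k$. Using $L^2q^2\le k$, inequality (14) gives $\psi_u^\pm\le8/(NLq^2)$. Thus

$$
p_k(u,u)\le\psi_u^++\psi_u^-\le\frac{16}{Bdq}.
$$

At each step, consider the first $L_0$ path edges of every uncut chain, and delete one that minimizes $|I_k(e,h)|$. Stop when $N_0$ chains remain uncut. A clique and its incoming path edge contribute volume at most $q^2$, so the component of $\Gamma$ containing the core ends with volume at most

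$$
3dq+q^2(N_0L+NL_0)\le7dq.
$$

There are at most $N$ steps, and each changes $n\Delta_k(e)$ by at most $\Lambda/(N_0L_0)$. Hence

$$
\Lambda\ge\frac{L_0}B\cdot\frac{c_0k}{3dq}\ge c\,\frac k{dq}\cdot\frac{\sqrt k}\delta,
$$

which proves part 3 in the remaining case. ∎
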